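\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{conjecture}[theorem]{Conjecture}

\newcommand{\Ent}{{\rm Ent}}
\newcommand{\Inf}{{\rm I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bp}{{\bf p}}

\begin{document}

\title{A Note on the Biased Entropy/Influence Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Keller, Mossel and Schlank showed that the entropy/influence conjecture of
Friedgut and Kalai implies its analogue for biased measures, and that the
resulting bound is tight for the property of containing a clique. We give
short, self-contained proofs of both facts. The implication follows by
induction from a single substitution $x=yz$, and it allows a different bias
in each coordinate. Tightness follows from the triangle inequality, and for
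small bias it holds for every Boolean function.
\end{abstract}

\section{Introduction}

\begin{definition}
A random bit $x\in\{0,1\}$ has bias $q$ if $\Pr[x=1]=q$, and is fair if
$q=1/2$. For $0<q<1$, its normalization is
$\tilde x=(q-x)/\sqrt{q(1-q)}$. Let $x_1,\ldots,x_n$ be independent bits with
biases $\bp=(p_1,\ldots,p_n)\in(0,1)^n$. The characters
$u_S=\prod_{i\in S}\tilde x_i$ are an orthonormal basis, so each
$f:\{0,1\}^n\to\mathbb{R}$ has a Fourier-Walsh expansion
\[
f=\sum_{S\subset\{1,\ldots,n\}}\hat f(S)u_S,\qquad \hat f(S)=\E[fu_S].
\]
\end{definition}

We call $f$ \emph{Boolean} if its values lie in $\{-1,1\}$. The weights
$\hat f(S)^2$ then add up to $1$. We compare the following two
quantities.\footnote{Logarithms are to base $2$, and $0\log(1/0)=0$.}

\begin{definition}
A coordinate is pivotal for $f$ at a point if flipping it changes the value
of $f$. The influence $\Inf_i^{\bp}(f)$ is the probability that $x_i$ is
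pivotal. The spectral entropy and the total influence of $f$ are
\[
\Ent_{\bp}(f)=\sum_S\hat f(S)^2\log\frac{1}{\hat f(S)^2},
\qquad
\Inf_{\bp}(f)=\sum_{i=1}^n\Inf_i^{\bp}(f).
\]
When all the biases equal $p$, we write $\Ent_p(f)$ and $\Inf_p(f)$.
\end{definition}

\begin{conjecture}[Friedgut and Kalai~\cite{FK}]\label{Conj:FEI}
For some absolute constant $c$, all Boolean functions, in any number of
variables, satisfy $\Ent_{1/2}(f)\le c\cdot\Inf_{1/2}(f)$.
\end{conjecture}

The main result of Keller, Mossel and Schlank~\cite[Proposition~2.1]{KMS}
carries this inequality over to biased measures.

\begin{theorem}[Keller, Mossel and Schlank]\label{Thm:KMS}
If Conjecture~\ref{Conj:FEI} is true, then there is an absolute constant $c'$
such that for every $0<p\le1/2$ and every Boolean $f$,
\[
\Ent_p(f)\le c'p\log(1/p)\cdot\Inf_p(f).
\]
\end{theorem}

The statement in~\cite{KMS} is printed with the range $0<p<1$, but its proof
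takes $p\le1/2$, and it has to be read with that convention. Indeed, for
$p=1-\epsilon$ with $\epsilon\to0$, the function $1-2x_1$ has total influence
$1$ and entropy of order $\epsilon\log(1/\epsilon)$, while
$p\log(1/p)=O(\epsilon)$. For $p>1/2$, negating the inputs gives the bound
with $1-p$ in place of $p$.

\medskip

We simplify the proofs of the theorem and of its tightness.

\medskip

\noindent\textbf{From the uniform measure to a biased one.}
The proof in~\cite{KMS} encodes each biased bit by a threshold function of a
block of fair bits, following~\cite{BKKKL}. It then needs two facts about the
encoding. One is an estimate of the influences inside a block, due to
Friedgut and Kalai~\cite{FK}. The other is an identity for the Fourier weight
on each set of blocks, derived from Keller's computation of the coefficients
of the encoded function~\cite[Proposition~2.2]{Keller}. The later composition
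formula of O'Donnell and Tan~\cite[Proposition~3.2]{OT} can replace the second
fact, but the encoding and its influence estimate are still required.

Our proof dispenses with the blocks and with both lemmas about them. Once the
coordinates may have different biases, the statement can be proved by
induction. The step writes one bit of bias $q$ as the product of a fair bit
and a bit of bias $2q$. The Fourier analysis reduces to expanding a function
of two bits, and the influence estimate reduces to the identity
$\log(e/q)=1+\log(e/(2q))$.

The underlying principle, that simulating dyadic biases by fair bits can only
raise the entropy, is that of~\cite{KMS}. The substitution is one step of the
familiar recursion for lexicographic functions (see Hod~\cite[Section~2]{Hod}),
and its effect on entropy and influence is a very special case of the formula
in~\cite{OT}, where unequal biases also appear. What we add is the weighted
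inequality that this one step preserves.

\medskip

\noindent\textbf{Tightness.}
In~\cite{KMS}, tightness is shown for the property of containing $K_r$ by
estimating its influences and its Fourier coefficients on the copies of
$K_r$. We observe that no information about the function is needed: for
$p\le2/5$, \emph{every} Boolean function satisfies the reverse inequality, up
to an absolute constant. The bound we use amounts to the nonnegativity of the
bias-adjusted entropy defined in~\cite{OT}. A different general lower bound,
nonlinear in the influences, was proved by Chang~\cite{Chang}.

\medskip

Section~\ref{sec:biased} contains both proofs. In Section~\ref{sec:remarks} we
remark on the constant, and on the result of~\cite{KMS} for functions of low
degree.

\section{The Entropy/Influence Conjecture for Product Measures on the Discrete
Cube}\label{sec:biased}

We begin with the implication, in a form that covers all product measures,
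and turn to tightness afterwards.

\begin{proposition}\label{Prop:Main}
Suppose that Conjecture~\ref{Conj:FEI} is true with the constant $c$. Then for
every $\bp\in(0,1)^n$ and every $f:\{0,1\}^n\to\{-1,1\}$,
\begin{equation}\label{Eq:Main}
\Ent_{\bp}(f)\le c\sum_{i=1}^n w(p_i)\,\Inf_i^{\bp}(f),
\qquad\mbox{where } w(q)=2q\log(e/q).
\end{equation}
\end{proposition}

For $p\le1/2$ we have $w(p)\le(2+2\log e)\,p\log(1/p)$, so
Theorem~\ref{Thm:KMS} follows with $c'=5c$.

\begin{proof}
For a fixed $f$, both sides of~(\ref{Eq:Main}) are continuous in $\bp$, so we
may take the biases to be dyadic rationals. The function $w$ is increasing on
$(0,1)$, since $w'(q)=2\log(1/q)$, and it satisfies
\begin{equation}\label{Eq:w}
w(q)=2q+\tfrac12\,w(2q).
\end{equation}
Let the \emph{price} of $x_i$ be $1$ if it is fair, and $w(p_i)$ otherwise. As
$w(1/2)>1$, the price is always at most $w(p_i)$. Let the \emph{cost} of $f$
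be the sum, over all coordinates, of price times influence. It suffices to
show that the entropy is at most $c$ times the cost.

We use induction on $\sum_i(k_i-1)$, where $2^{k_i}$ is the denominator of
$p_i$ in lowest terms. If this sum is $0$, then all bits are fair and the
claim is Conjecture~\ref{Conj:FEI}.

Otherwise, some $x_i$ has bias $q\neq1/2$. We may assume $q<1/2$: if $q>1/2$,
taking $1-x_i$ as the variable lowers its price, and preserves $k_i$, the
influences and the Fourier weights. Define a Boolean function $g$ of $n+1$
variables by substituting in $f$
\[
x_i=yz,
\]
where $y,z$ are new independent bits, $y$ is fair, and $z$ has bias $2q$. The
product $yz$ has bias $q$, and the induction parameter has dropped by one.
It remains to compare $g$ with $f$.

\medskip

\noindent\emph{The cost does not increase.} Whether $x_i$ is pivotal for $f$
depends only on the other coordinates. The bit $y$ is pivotal for $g$ exactly
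when $x_i$ is pivotal for $f$ and $z=1$, and symmetrically for $z$. Their
influences are therefore $2q\,\Inf_i^{\bp}(f)$ and $\frac12\Inf_i^{\bp}(f)$.
By~(\ref{Eq:w}), together they cost at most $w(q)\,\Inf_i^{\bp}(f)$, which is
what $x_i$ cost. The other influences are unchanged.

\medskip

\noindent\emph{The entropy does not decrease.} As a function of $y$ and $z$,
the variable $\tilde x_i$ has mean $0$ and variance $1$. Hence
\[
\tilde x_i=\alpha\tilde y+\beta\tilde z+\gamma\tilde y\tilde z,
\qquad \alpha^2+\beta^2+\gamma^2=1.
\]
Insert this into the expansion of $f$. The characters that appear are all
distinct, so the result is the expansion of $g$. Thus each weight
$a=\hat f(S)^2$ with $i\in S$ is cut into three parts $a_1,a_2,a_3\ge0$ of sum
$a$, and the other weights are unchanged. Since $a_j\le a$, we have
$\sum_j a_j\log(1/a_j)\ge a\log(1/a)$.

\medskip

The induction hypothesis for $g$ now gives the claim for $f$.
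\end{proof}

The matching lower bound is unconditional.

\begin{proposition}\label{Prop:Tight}
Let $0<p<1$ and $v=4p(1-p)$. Every $f:\{0,1\}^n\to\{-1,1\}$ satisfies
\[
\Ent_p(f)\ge v\log(1/v)\cdot\Inf_p(f).
\]
In particular, there is an absolute constant $\kappa>0$ such that
$\Ent_p(f)\ge\kappa\,p\log(1/p)\cdot\Inf_p(f)$ whenever $p\le2/5$. For
$\{0,1\}$-valued functions, both bounds hold with an extra factor $1/4$.
\end{proposition}

\begin{proof}
We have $\E|\tilde x_i|=\sqrt v$, so $|\hat f(S)|\le\E|u_S|=v^{|S|/2}$.
Therefore
\[
\Ent_p(f)\ge\log(1/v)\sum_S|S|\hat f(S)^2=v\log(1/v)\cdot\Inf_p(f).
\]
The equality is the usual formula for the total influence:
$\sum_{S\ni i}\hat f(S)^2$ is the expected variance of $f$ given all
coordinates but $x_i$, and this variance is $v$ if $x_i$ is pivotal and $0$ if
not. For $\{0,1\}$-valued $f$ it is $v/4$ or $0$, and nothing else changes.
Finally, the ratio of $v\log(1/v)$ to $p\log(1/p)$ is positive and continuous
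on $(0,2/5]$ and tends to $4$ as $p\to0$, so it is bounded away from zero.
\end{proof}

This includes the example of~\cite[Proposition~2.4]{KMS}, which is the
indicator that $G(n,p_0)$ contains $K_r$, with $2\le r<\log n$ and
$\binom nr p_0^{\binom r2}=1/2$. We only need to check that $p_0\le2/5$. Every
integer $r\ge2$ satisfies $r^3\le2^{r+2}$, so
\[
p_0^{r(r-1)/2}<\binom nr^{-1}\le(r/n)^r<(r2^{-r})^r\le2^{-2r(r-1)/3},
\]
and hence $p_0<2^{-4/3}<2/5$.

\section{Concluding Remarks}\label{sec:remarks}

\noindent\textbf{A version with no loss at the uniform measure.}
Let $\tau(q)=\sum_{j\ge0}2^{-j}\,{\rm dist}(2^jq,\mathbb{Z})$ be the Takagi
function, which is known to govern edge isoperimetry in the cube (see,
e.g.,~\cite{Lev}). The function $2\tau$ is continuous, is symmetric about
$1/2$, equals $1$ there, and satisfies~(\ref{Eq:w}) for $q\le1/2$. If we price
every coordinate at $2\tau(p_i)$, the proof of Proposition~\ref{Prop:Main}
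shows that Conjecture~\ref{Conj:FEI} implies
\[
\Ent_{\bp}(f)\le c\sum_{i=1}^n2\tau(p_i)\,\Inf_i^{\bp}(f).
\]
For fair bits this is the conjecture itself, with the same constant.

\medskip

\noindent\textbf{Functions of low degree.}
It is also shown in~\cite[Proposition~3.1]{KMS}, by induction on discrete
derivatives, that under the uniform measure an integer-valued function $f$ of
degree at most $k$ has all its Fourier coefficients in $2^{-k}\mathbb{Z}$.
Here a direct argument is already standard (see the exercises
in~\cite[Chapter~1]{ODonnell}), and we recall it for completeness. By M\"obius
inversion, $f=\sum_{|S|\le k}b_S\prod_{i\in S}x_i$ with the integer
coefficients $b_S=\sum_{T\subset S}(-1)^{|S\setminus T|}f(1_T)$. Putting
$x_i=(1-\tilde x_i)/2$ proves the claim. If $f$ is Boolean, each nonzero
weight is then at least $4^{-k}$, and so $\Ent_{1/2}(f)\le2k$.

\begin{thebibliography}{9}

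\bibitem{BKKKL} J.~Bourgain, J.~Kahn, G.~Kalai, Y.~Katznelson and N.~Linial,
The influence of variables in product spaces, \emph{Israel J. Math.}
\textbf{77} (1992), 55--64.

\bibitem{Chang} F.~Chang, A lower bound for the Fourier entropy of Boolean
functions on the biased hypercube, arXiv:2511.07739.

\bibitem{FK} E.~Friedgut and G.~Kalai, Every monotone graph property has a
sharp threshold, \emph{Proc. Amer. Math. Soc.} \textbf{124} (1996),
2993--3002.

\bibitem{Hod} R.~Hod, Improved lower bounds for the Fourier entropy/influence
conjecture via lexicographic functions, arXiv:1711.00762.

\bibitem{Keller} N.~Keller, A simple reduction from a biased measure on the
discrete cube to the uniform measure, arXiv:1001.1167.

\bibitem{KMS} N.~Keller, E.~Mossel and T.~Schlank, A note on the
entropy/influence conjecture, \emph{Discrete Math.} \textbf{312} (2012),
3364--3372. Statement numbers refer to the preprint, arXiv:1105.2651.

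\bibitem{Lev} V.~F.~Lev, Edge-isoperimetric problem for Cayley graphs and
generalized Takagi function, arXiv:1202.2566.

\bibitem{ODonnell} R.~O'Donnell, \emph{Analysis of Boolean Functions},
Cambridge University Press, 2014.

\bibitem{OT} R.~O'Donnell and L.-Y.~Tan, A composition theorem for the Fourier
entropy-influence conjecture, in \emph{ICALP 2013}, Lecture Notes in Comput.
Sci. \textbf{7965}, 780--791; arXiv:1304.1347.

\end{thebibliography}

\end{document}
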